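# Locating the Maximum of a Gaussian Sequence by Sequential Linear Measurements

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A searcher who knows the law of a Gaussian vector $(X_1,\dots,X_N)$ tries to locate its largest coordinate from exact, sequentially chosen linear measurements. For a stationary unit-variance sequence whose spectral density has finite essential supremum $F$, it is shown that $cN/\log N$ measurements succeed with probability at most $1-e^{-cF}+o(1)$. The bound is attained if the correlations are nonnegative. The same budget achieves probability at least $1-e^{-c}-o(1)$ for every Gaussian law, so the i.i.d. law is asymptotically hardest. If $EX_iX_j=a^{|i-j|}$ with $0<a<1$, and each measurement involves at most $w=o(\log N)$ coordinates, then success probability $r\in(0,1)$ costs asymptotically $-rN\log a/[w\log((\log N)/w)]$ measurements. The case $w=1$ is a theorem of Hajek.**

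## I. Introduction

Let $X=(X_1,\dots,X_N)$ be a Gaussian vector with known law. Write $X^*$ for its largest coordinate and $i^*$ for the first place where that value occurs. A *measurement* returns the exact value of $U^TX$ for a chosen $U\in\mathbb R^N$. Its *width* is the number of nonzero entries of $U$. A strategy chooses measurements one at a time, using earlier results and possibly independent randomization, and finally names a place $\hat\imath$. Let $S$ be the event $X_{\hat\imath}=X^*$.

Let $P_N(M,w)$ be the supremum of $P[S]$ over strategies that make at most $M$ measurements, each of width at most $w$. We write $P_N(M)$ when the width is unrestricted.

Hajek [1] studied observations of single coordinates, that is, $w=1$. For the covariance $a^{|i-j|}$ he proved that success probability $r$ costs about $-rN\log a/\log\log N$ observations. We determine how far this saving can be increased when an observation may combine several coordinates.

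By a *stationary sequence* we mean a centered stationary Gaussian sequence with unit variance and covariance
$$\rho(k)=\frac1{2\pi}\int_{-\pi}^{\pi}f(\lambda)\cos k\lambda\,d\lambda,\qquad F=\operatorname{ess\,sup}f<\infty,$$
where $f$ is the spectral density. If $\rho\ge0$, then $F=\sum_{k\in\mathbb Z}\rho(k)$, as is seen from the Fejér means of $f$ at zero. For Hajek's sequence, $F=(1+a)/(1-a)$. Fix $c>0$.

*Theorem 1:* (a) For every stationary sequence as above,
$$\limsup_{N\to\infty}P_N(cN/\log N)\le1-e^{-cF}.$$
(b) If also $\rho\ge0$ and $w/\log N\to\infty$, then
$$\lim_{N\to\infty}P_N(cN/\log N,\,w)=1-e^{-cF}.$$

*Theorem 2:* With the infimum taken over all Gaussian laws on $\mathbb R^N$, with arbitrary mean and covariance,
$$\lim_{N\to\infty}\ \inf\ P_N(cN/\log N)=1-e^{-c}.$$

*Theorem 3:* Let $\rho(k)=a^{|k|}$ with $0<a<1$, and let $0<r<1$. For integers $w$ with $1\le w=o(\log N)$,
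$$\lim_{N\to\infty}P_N\left(\frac{-rN\log a}{w\log((\log N)/w)},\ w\right)=r.$$

Thus Hajek's saving factor $\log\log N$ can be raised to order $\log N$ and no further. Widths of order at least $\log N$ are needed to do this, and any width of larger order gives the best constant. For example, when $a=0.5$, a budget of $N/\log N$ gives limiting success probability $1-e^{-3}\approx0.95$. Theorem 2 shows that the logarithmic saving needs no stationarity, mixing or nondegeneracy. By contrast, $M$ single-coordinate observations of an i.i.d. sequence succeed with probability at most $(M+1)/N$.

Apart from [1], the closest work concerns adaptive sparse recovery. The largest of $N$ independent standard normal variables carries a fraction of order $(\log N)/N$ of their sum of squares. The method of Indyk, Price, and Woodruff [2] therefore finds it with constant probability using $O(N\log\log\log N/\log N)$ measurements. Lower bounds for signals *planted* in noise appear in [3] and [4]. For one spike of height $(2\log N)^{1/2}$, the bound of [3] corresponds to the order $N/\log N$. These results do not give the limiting success probability for the maximum of the process itself, nor do they treat arbitrary covariances.

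Our strategies use several known devices: random signed binning [5], Wald's sequential test [6] run on all coordinates in parallel as in [7], and a threshold drawn from a random sample as in [8]. The grid in Theorem 3 is Hajek's. Averaging log-likelihood ratios over the possible places of a spike is familiar from [3]. Lemma 2 turns such an average into a sharp bound for the location of the maximum, without using a Markov property.

Some restriction on the measurements is needed, since the single nonlinear measurement $\sum_i ie^{\lambda X_i}/\sum_ie^{\lambda X_i}$ reveals a unique maximizer when $\lambda$ is large enough. We leave open the exact limit for widths proportional to $\log N$, and for correlations of both signs.

## II. The Positive Half

Put $u=(2\log N)^{1/2}$. Let $\phi$ and $Q$ be the standard normal density and upper tail. "With high probability" means with probability tending to one.

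For a stationary sequence, the covariance matrix $\Sigma$ of $X$ has operator norm at most $F$, and $\rho_*=\max_{k\ne0}|\rho(k)|<1$. Also $\sum\rho(k)^2<\infty$. Under this last condition Berman [9] proved that the maximum has the same limit law as in the independent case:
$$P[NQ(X^*)\ge s]\to e^{-s},\qquad s>0. \tag{2.1}$$
In particular $X^*-u\to0$ in probability.

We use two further facts about stationary sequences. First, for events $E_1,\dots,E_N$,
$$\max_i\sup_{x\ge u-1}P[E_i\mid X_i=x]\to0\quad\text{implies}\quad P[E_{i^*}]\to0. \tag{2.2}$$
Indeed, if $NQ(t)=s$, then
$$P[E_{i^*}]\le P[X^*\le t]+\sum_iP[E_i,\ X_i>t]\le e^{-s}+o(1),$$
and $s$ is arbitrary. Second, for deterministic sets $I$ of places,
$$|I|\ge(\beta-o(1))N\quad\text{implies}\quad P[i^*\in I]\ge\beta-o(1). \tag{2.3}$$
This is the case of Lemma 2 in which no measurement is made. The proof of that lemma does not use (2.3).

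The strategies below respect their limits on number and width with high probability. They are halted if they would violate a limit, which changes $P[S]$ by $o(1)$. Each names the place with the largest individually observed value.

### A. A screening procedure

Let $n\to\infty$, and let $\theta^2$ lie between two positive constant multiples of $\log n$. Let $h\to0$ with $h\ge1/\theta$. Call $y\in\mathbb R^n$ *regular* if
$$\sum_iy_i^2\le(1+h)n,\qquad \max_i|y_i|\le2\sqrt{\log n},\qquad |\{i:y_i>\sqrt\theta\}|\le n/\theta^6 .$$
A centered Gaussian vector with variances at most one and covariance norm at most $(\log n)^2$ is regular with high probability, uniformly in its law. For the first condition, its squared length has mean at most $n$ and variance at most $2n(\log n)^2$. The other two follow from $Q(x)\le e^{-x^2/2}$ and Markov's inequality.

*Lemma 1:* Fix $\gamma>0$. There is a randomized procedure that measures an unknown $y\in\mathbb R^n$ and returns a set $A$, with the following properties uniformly over regular $y$.

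1. If $y_i\ge\theta$, then $P[i\in A]\ge1-e^{-\gamma}-o(1)$.
2. With high probability it makes at most $(2\gamma+o(1))n/\theta^2$ measurements, all of width at most $2\theta^2/h^2$, and $|A|\le n/\theta^3$.

*Proof:* Divide the indices into at most $\lceil\sqrt n\rceil$ groups of size at most $\lceil\sqrt n\rceil$. Treat the groups with independent randomization. Every index starts *active*, with score zero. In each group perform $J=\lceil\theta/h\rceil$ rounds, stopping early if no index remains active. A round with active set $B$ has three steps.

- Observe $\lceil n^{1/4}\rceil$ coordinates drawn independently and uniformly from $B$. Add $2h$ to the average of their squares, multiply by $|B|$, and call the result $V$.
- Put $q=\lceil(1+h)hV/\theta^2\rceil$. Independently give each $i\in B$ a uniform bin among $q$ bins and a uniform sign $\epsilon_i$. Measure $\sum\epsilon_iy_i$ over each bin.
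- Let $T_i$ be $\epsilon_i$ times the result for the bin of $i$. Add $h(T_i/\theta-1/2)$ to the score of $i$. Deactivate $i$ if its score is at most $-\gamma$.

Let $A$ be the set of indices active at the end.

By Hoeffding's inequality, in any one round
$$\sum_{i\in B}(y_i^2+h)\le V\le\sum_{i\in B}(y_i^2+3h) \tag{2.4}$$
fails with conditional probability at most $2\exp(-n^{1/4}h^2/(8\log^2n))$. For the analysis, replace any $V$ that violates (2.4) by the left side of (2.4). With high probability no replacement occurs, and the groups remain independent. We may therefore assume that (2.4) always holds.

Given the past and $V$, the score increment of an active $i$ is
$$h\left(\frac{y_i}\theta-\frac12\right)+\eta,\qquad \eta=\frac h\theta\sum_{l\in B\setminus\{i\}}\zeta_ly_l .$$
Here the $\zeta_l$ are independent, equal to each of $\pm1$ with probability $1/(2q)$, and zero otherwise. Since $h|y_l|/\theta=O(h)$, for large $n$ and $|\lambda|\le1$ we have, conditionally,
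$$Ee^{\lambda\eta}\le\exp\left(\frac1q\sum_{l\in B}\left(\cosh\frac{\lambda hy_l}{\theta}-1\right)\right)
\le\exp\left(\frac{(1+h)\lambda^2h^2V}{2q\theta^2}\right)\le e^{\lambda^2h/2}. \tag{2.5}$$
Also $E\eta=0$, $E\eta^2\le h$, and $E\eta^4\le3h^2+O(h^3)\le4h^2$.

If $y_i\ge\theta$, then (2.5) shows that $\exp(-\text{score})$ is a supermartingale starting at one. It reaches $e^\gamma$ with probability at most $e^{-\gamma}$. This proves 1.

Now suppose $y_i\le\sqrt\theta$. Let $\tau=\tau_i\le J$ be the number of rounds in which $i$ takes part, and let $\eta_j$ be its noise in round $j$. With $\mu=1/2-\theta^{-1/2}$, its score after round $j\le\tau$ is at most
$$Z_j=-\mu hj+\eta_1+\dots+\eta_j .$$
Hence $Z_{\tau-1}>-\gamma$ and $Z_\tau>-\gamma-h-|\eta_\tau|$. Put $x=hE\tau$. Optional stopping gives $EZ_\tau=-\mu x$, and
$$E|\eta_\tau|\le\Big(E\sum_{j\le\tau}\eta_j^4\Big)^{1/4}\le(4hx)^{1/4}\le(4h)^{1/4}(1+x).$$
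Thus $\mu x\le\gamma+h+(4h)^{1/4}(1+x)$, and so
$$hE\tau_i\le2\gamma+o(1). \tag{2.6}$$
Once $\mu\ge3/8$, (2.5) also shows that $\exp(Z_j/2+hj/16)$, stopped at $\tau$, is a supermartingale. Hence $P[i\in A]\le e^{\gamma/2-\theta/16}$. Regularity now gives $E|A|=O(n/\theta^6)$, which proves the bound on $|A|$.

By (2.4), the number of measurements is at most
$$O(Jn^{3/4})+(1+h)W/\theta^2,\qquad W=\sum_i(y_i^2+3h)h\tau_i .$$
Each term of $W$ is $O(\theta^3)$, so the indices with $y_i>\sqrt\theta$ contribute $o(n)$. By (2.6), $EW\le(2\gamma+o(1))n$. Independence of the groups gives $\operatorname{var}W=O(n^{3/2}\theta^6)$. Chebyshev's inequality proves the bound on the number of measurements.

Finally, each bin size is conditionally binomial with mean $|B|/q\le\theta^2/h^2$. It exceeds $2\theta^2/h^2$ with probability at most $\exp(-\theta^2/(3h^2))$. This is smaller than any fixed power of $1/n$, and there are polynomially many bins. $\square$

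### B. Proof of Theorem 1(b), given part (a)

Fix $0<\delta<1/2$. Choose $D\ge1$ with $\sum_{|k|\le D}\rho(k)\ge(1-\delta)F$, and an integer $b\ge2D/\delta$. Form $n=\lfloor N/b\rfloor$ consecutive blocks of length $b$. Let $Y_j$ be the sum of $X$ over block $j$, divided by $\sqrt{bF}$. The covariance of $Y$ has norm at most one, so $Y$ is regular with high probability.

Apply Lemma 1 to $Y$ with
$$\theta=(1-2\delta)u\sqrt{F/b},\qquad\gamma=(1-2\delta)^3cF,$$
and with $h\to0$ so slowly that $2b\theta^2/h^2\le w$. Then observe every coordinate in the returned blocks. With high probability the total number of measurements is at most $((1-2\delta)c+o(1))N/\log N$.

Call a place *interior* if all places within distance $D$ of it lie in its block. By (2.3), $i^*$ is interior with probability at least $1-\delta-o(1)$. Suppose $i$ is interior to block $j$. Given $X_i=x\ge u-1$, the variable $Y_j$ has mean at least $(u-1)(1-\delta)\sqrt{F/b}$ and variance at most one. So $P[Y_j<\theta\mid X_i=x]\to0$ uniformly.

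By (2.2), $i^*$ lies in a block with $Y_j\ge\theta$ with probability at least $1-\delta-o(1)$. Applying Lemma 1 conditionally on $X$ gives
$$P[S]\ge(1-\delta)(1-e^{-\gamma})-o(1).$$
Let $\delta\to0$. $\square$

### C. The strategy for Theorem 2

Fix $0<\delta<1/2$ and put $K=\lceil N/u^3\rceil$. All estimates below are uniform in the law of $X$.

First observe a uniformly random set of $K$ places. Let $\Theta_1$ be the resulting data and $t$ the largest value seen. For any fixed vector, the best rank in such a sample has mean $(N+1)/(K+1)$, with ties ordered arbitrarily. Therefore
$$E|\{i:X_i>t\}|\le N/K\le u^3.$$
It follows that
$$B_1=\{i:P[X_i>t\mid\Theta_1]>u^6/N\}$$
has $E|B_1|\le N/u^3$.

Given $\Theta_1$, the vector $X$ is Gaussian, say with means $\mu_i$ and standard deviations $\sigma_i$. Put $Z_i=(X_i-\mu_i)/\sigma_i$, or $Z_i=0$ if $\sigma_i=0$. For large $N$, almost surely,
$$i\notin B_1,\ X_i>t\quad\text{implies}\quad Z_i>Q^{-1}(u^6/N)\ge(1-\delta)u. \tag{2.7}$$
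Places with $\sigma_i=0$ cause no exception, since such a place belongs to $B_1$ whenever $X_i>t$.

Next use $K$ measurements to learn the orthogonal projection $Z'$ of $Z$ onto the $K$ leading eigenvectors of its conditional covariance. Put $Y=Z-Z'$. Given $\Theta_1$, the vectors $Z'$ and $Y$ are independent and centered Gaussian, so their coordinates have variance at most one. The covariance of $Y$ has norm at most $N/K\le u^3$, because that of $Z$ has trace at most $N$. Thus $Y$ is regular with high probability. Also
$$B_2=\{i:Z'_i>\delta u\}$$
has $E|B_2|\le N^{1-\delta^2}$.

A measurement of $Y$ can now be obtained from one measurement of $X$. Apply Lemma 1 to $Y$, using fresh randomization, with
$$n=N,\qquad\theta=(1-2\delta)u,\qquad h=1/\theta,\qquad\gamma=(1-2\delta)^3c.$$
Finally observe all places in $A\cup B_1\cup B_2$. With high probability the total number of measurements is at most $((1-2\delta)c+o(1))N/\log N$.

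If $X^*=t$, the strategy succeeds. Otherwise (2.7) shows that either $i^*\in B_1\cup B_2$ or $Y_{i^*}\ge\theta$. Conditioning on $X$ and $\Theta_1$ and using Lemma 1, we obtain $P[S]\ge1-e^{-\gamma}-o(1)$.

Letting $\delta\to0$ proves one inequality in Theorem 2. The other is Theorem 1(a) for the i.i.d. sequence, which has $F=1$. $\square$

### D. The strategy for Theorem 3

Put
$$\alpha=-\log a,\qquad\omega=\frac{\log N}{w},\qquad M=\frac{r\alpha N}{w\log\omega}. \tag{2.8}$$
Note that $\omega\to\infty$. Fix $0<\delta<1$, and set
$$K=\left\lfloor\frac{(1-\delta)\log\omega}{2\alpha}\right\rfloor,\qquad\theta=\frac{ua^K}{2}.$$
Then $\theta^2\ge w\omega^\delta/2$.

Take $w\lfloor(1-\delta)M\rfloor$ consecutive intervals of length $2K+1$. They cover $((1-\delta)^2r+o(1))N$ places. Divide their centers into pools of size $w$, and measure the sum over each pool. A pool *passes* if its sum is at least $\theta$. When a pool with more than one element passes, split it as evenly as possible and treat both halves in the same way. When a single center passes, observe its whole interval.

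Fix all the splittings in advance. A pool at depth $d$ has at most $2^{1-d}w$ elements, so its sum has variance at most $2^{1-d}wF$. It passes with probability at most $\exp(-2^d\omega^\delta/(8F))$. The expected number of measurements beyond the first $\lfloor(1-\delta)M\rfloor$ is therefore at most
$$M(2K+2)\sum_{d\ge0}2^d\exp\left(-\frac{2^d\omega^\delta}{8F}\right)=o(M).$$

Let $i$ be a covered place and condition on $X_i=x\ge u-1$. For large $N$, every pool containing the center of the interval of $i$ has a sum with mean at least $xa^K\ge3\theta/2$. Conditioning does not increase the variances. So the probability that one of these pools fails to pass is at most
$$\sum_{d\ge0}\exp\left(-\frac{2^d\omega^\delta}{32F}\right)=o(1).$$
By (2.2) and (2.3), $P[S]\ge(1-\delta)^2r-o(1)$. Let $\delta\to0$. $\square$

## III. The Negative Half

The measurements leave many coordinates with nearly their original distribution. We show that almost any such coordinate can be raised above $X^*$ without changing the results of the measurements and without creating a larger coordinate elsewhere. Adding the probabilities of these alternatives bounds the probability of failure from below.

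Consider a stationary sequence and an arbitrary strategy for each $N$, using at most $M$ measurements. By fixing the randomization we may take the strategies to be deterministic. Let $\Theta$ be the final data.

At every stage the conditional law of $X$ is Gaussian. Suppose it has mean $m$ and covariance $R$, and the next measurement is $U$. If $U^TRU=0$, nothing changes. Otherwise $m$ becomes $m+\xi d$ and $R$ becomes $R-dd^T$, where
$$d=RU/(U^TRU)^{1/2}$$
is determined by the past and $\xi$ is conditionally standard normal.

From now on $m$ and $R$ denote the final values. Put $C=\Sigma-R$ and $v_i=C_{ii}$. The matrix $C$ has rank at most $M$ and satisfies $0\preceq C\preceq\Sigma$. Hence, for every outcome,
$$\sum_iv_i\le MF. \tag{3.1}$$
The updates also give
$$Em_i^2=Ev_i,\qquad E\exp(\lambda m_i-\lambda^2v_i/2)=1\quad(\lambda\in\mathbb R). \tag{3.2}$$

Call a place $i$ *quiet* if $v_i\le u^{-3/2}$ and $|m_i|\le u^{-1/2}$. Define
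$$L_i=\exp(um_i-u^2v_i/2).$$

*Lemma 2:* Let $I$ be a set of quiet places determined by $\Theta$, and let $\beta>0$ be constant. If $\sum_{i\in I}L_i\ge(\beta-o(1))N$ with high probability, then
$$P[i^*\in I]\ge\beta-o(1).$$

*Proof:* For $i\in I$ and real $x$, define a vector $X^{i,x}$ by
$$X^{i,x}_j=X_j+(x-X_i)R_{ji}/R_{ii}.$$
Its $i$th coordinate is $x$. Given $\Theta$, the vector $X^{i,0}$ is independent of $X_i$, and $X=X^{i,X_i}$. Let $\phi_i$ be the conditional density of $X_i$, which is normal with mean $m_i$ and variance $1-v_i$. Then
$$P[i^*\in I]=E\sum_{i\in I}\int\mathbf 1\{X^{i,x}_j<x\text{ for all }j\ne i\}\,\phi_i(x)\,dx. \tag{3.3}$$

Put $\epsilon=(1-\rho_*)/8$, and define
$$H=\{j:|X_j|>\epsilon u\},\qquad B=H\cup\{i:|R_{ji}|>u^{-4}\text{ for some }j\in H\}.$$
Each row of $R$ has squared length at most $F^2$, so $|B|\le(1+F^2u^8)|H|$. Since $E|H|\le2N^{1-\epsilon^2}$, we have $|B|\le N^{1-\epsilon^2/2}$ with high probability. A quiet place has $L_i\le e^{\sqrt u}=N^{o(1)}$. Consequently there is an event $\Omega$ of probability $1-o(1)$ on which
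$$|X^*-u|\le1,\qquad\sum_{i\in I\setminus B}L_i\ge(\beta-o(1))N. \tag{3.4}$$

Suppose that $\Omega$ occurs, that $i\in I\setminus B$, and that $X^*+u^{-2}\le x\le X^*+1$. We claim that the indicator in (3.3) equals one for large $N$. Note that $|x-X_i|\le(1+2\epsilon)u$ and $R_{ii}=1-o(1)$.

If $j\in H$, then
$$X^{i,x}_j\le X^*+3u^{-3}<x.$$
If $j\notin H$ and $j\ne i$, then $|R_{ji}|\le\rho_*+\sqrt{v_iv_j}=\rho_*+o(1)$, and so
$$X^{i,x}_j\le\epsilon u+(1+2\epsilon)(\rho_*+o(1))u\le(1-5\epsilon+o(1))u<x.$$
This proves the claim.

For quiet $i$ and $|x-u|\le2$,
$$\log\frac{\phi_i(x)}{\phi(x)}=xm_i-\frac{x^2v_i}{2}+O\left(v_i+m_i^2+u|m_i|v_i+u^2v_i^2\right)=\log L_i+o(1)$$
uniformly. Thus on $\Omega$ the integral in (3.3), for $i\in I\setminus B$, is at least
$$(1-o(1))L_i\,[Q(X^*+u^{-2})-Q(X^*+1)]=(1-o(1))L_i\,Q(X^*).$$
With (3.4) this gives
$$P[i^*\in I]\ge(\beta-o(1))\,E[\mathbf 1_\Omega\,NQ(X^*)].$$
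By (2.1), $\mathbf 1_\Omega NQ(X^*)$ converges in distribution to an exponential variable of mean one. Fatou's lemma finishes the proof. $\square$

### A. Proof of Theorem 1(a)

Let $M=cN/\log N=2cN/u^2$, and let $I$ be the set of all quiet places other than $\hat\imath$. By (3.1) and (3.2),
$$\frac{u^2}{2}\sum_iv_i\le cFN,\qquad E\Big[u^2\sum_im_i^2\Big]\le2cFN. \tag{3.5}$$
Markov's inequality gives
$$E|I^c|\le1+MF(u^{3/2}+u)=o(N).$$

Since $\sum_im_i=E[\sum_iX_i\mid\Theta]$, we have $E(\sum_im_i)^2\le NF$. Therefore
$$\frac uN\Big|\sum_{i\in I}m_i\Big|\le\frac uN\Big|\sum_im_i\Big|+\left(\frac{|I^c|}N\cdot\frac{u^2}N\sum_im_i^2\right)^{1/2}\to0$$
in probability. Together with (3.5), this shows that the average of $\log L_i$ over $I$ is at least $-cF-o(1)$ with high probability. By the inequality of arithmetic and geometric means,
$$\sum_{i\in I}L_i\ge(e^{-cF}-o(1))N$$
with high probability.

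The maximizer is almost surely unique and $\hat\imath\notin I$. Lemma 2 therefore gives
$$P[S]\le1-P[i^*\in I]\le1-e^{-cF}+o(1).$$
This completes the proofs of Theorems 1 and 2. $\square$

### B. Completion of the proof of Theorem 3

Use the notation (2.8), and suppose that all measurements have width at most $w$. Let $O$ be the set of places involved in some measurement, so that $|O|\le wM$. Put $D=\lceil(\log\omega)/(2\alpha)\rceil$, and let $G$ be the set of places at distance more than $D$ from $O$. Then
$$|G|\ge N-(2D+1)wM=(1-r-o(1))N. \tag{3.6}$$

*Lemma 3:* Uniformly over outcomes, $u^2\sum_{i\in G}v_i=O(N/\log\omega)$.

*Proof:* The updates of $R$ are the same as if the measurement vectors had been chosen in advance. So fix those vectors, and with them $O$ and $G$. Since the measurements are functions of $X_O=(X_j:j\in O)$, we have $C\preceq\operatorname{cov}(E[X\mid X_O])$.

Write $E[X_G\mid X_O]=\Gamma X_O$. As in [1, Lemma 2], the Markov property shows that row $i$ of $\Gamma$ is supported on the nearest places of $O$ to the left and right of $i$. If these are $l$ and $k$, then
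$$\Gamma_{il}=a^{i-l}\,\frac{1-a^{2(k-i)}}{1-a^{2(k-l)}}\in[0,a^{i-l}],$$
and symmetrically for $\Gamma_{ik}$. A missing neighbor is treated as infinitely distant.

The row sums of $\Gamma$ are thus at most $2a^D$, and its column sums are at most $2a^D/(1-a)$. The squared operator norm of $\Gamma$ is at most the product of these bounds. Hence the submatrix of $C$ indexed by $G$ has norm at most
$$4Fa^{2D}/(1-a)=O(1/\omega).$$
Its rank is at most $M$, so its trace is $O(M/\omega)$. Since $u^2=2w\omega$, we get $u^2\sum_{i\in G}v_i=O(wM)=O(N/\log\omega)$. $\square$

Put $\kappa=(\log\omega)^{-1/4}$. By Lemma 3, only $O(\kappa N)$ places of $G$ have $u^2v_i>\kappa^3$. By (3.2) with $\lambda=\pm u/\kappa^2$, for every $i$,
$$P[u^2v_i\le\kappa^3,\ u|m_i|>\kappa]\le2e^{-1/(2\kappa)}=o(1).$$
In view of (3.6), the set
$$I=\{i\ne\hat\imath:\ u^2v_i\le\kappa^3,\ u|m_i|\le\kappa\}$$
has at least $(1-r-o(1))N$ elements with high probability. Its elements are quiet and satisfy $L_i\ge1-o(1)$. Lemma 2 gives $P[i^*\in I]\ge1-r-o(1)$, and hence $P[S]\le r+o(1)$. With Section II-D, this proves Theorem 3. $\square$
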